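# A Direct Proof of Strong NP-Completeness for Lot-Sizing in Deliberated and Controlled Co-Production Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pamuk, Ağralı, Taşkın and Kabakulak proved that the decision version of uncapacitated lot-sizing with deliberated and controlled co-production is strongly NP-complete. Their proof takes its hardness from the NP-completeness of the minimum cover problem. We prove the same theorem by one short reduction from satisfiability, in which literals are co-production units and clauses are products. The proof uses only Cook's theorem and the standard bound on the size of solutions of linear inequalities. The construction adapts a folklore reduction to hitting set, and the simplification lies in removing every intermediate problem.

**Keywords:** Co-production; Lot-Sizing; NP-Completeness; Satisfiability.

## 1 Introduction

In a co-production system, one run yields several products at once, as when different parts are stamped from one metal sheet. The system is *controlled* when the planner determines which products come out and in what amounts. It is *deliberated* when joint production is a matter of choice. The planner selects which combinations of products to run, in which periods and in what quantities, so as to meet known demands at least cost.

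Wagner and Whitin (1958) solve the uncapacitated single-product problem by dynamic programming. Ağralı (2012) gives a polynomial algorithm for one fixed combination of co-products. A choice among sources of supply can make lot-sizing hard even within one period. Cunha et al. (2020) show this for multiple plants and Cárdenas-Barrón et al. (2020) for multiple suppliers, both by reduction from facility location.

Pamuk (2018) reports NP-hardness for deliberated and controlled co-production, and Kroon (2021) reports strong NP-hardness for an extension with inventory bounds. We have not examined the proofs in these two theses.

The closest work is Pamuk et al. (2022), whose Proposition 1 is the theorem proved here and whose proof is the simplest earlier one known to us. They show that the minimum cover problem is a one-period special case, and they quote its NP-completeness from Garey and Johnson (1979). The combinatorial work is thus done inside the quoted result. We show that it can be done in a few lines within the lot-sizing model.

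The ideas we use are known. The one-period setting with unit demands and unit fixed costs is that of Pamuk et al. (2022). Using a tight budget to select one literal from each complementary pair is the truth-setting device in Garey and Johnson's (1979) proof for vertex cover. Its use in reducing satisfiability to hitting set is folklore.

Our contribution is the following:

i) We obtain the full theorem with a single reduction from satisfiability, assuming no hardness result for a covering problem.

ii) We supply the bound on certificate length that membership in NP requires, which the earlier proof leaves implicit.

Section 2 states the model and proves the theorem. Section 3 compares the two proofs, and Section 4 concludes.

## 2 Problem Description and Mathematical Model

We use the model of Pamuk et al. (2022). Let $J$ be a set of products, $I$ a set of co-production units (CUs), and $T=\{1,\dots,|T|\}$ a set of periods. One unit of CU $i$ yields $\alpha_i^j$ units of product $j$, and the set $J(i)=\{j:\alpha_i^j>0\}$ is nonempty. In period $t$, CU $i$ has fixed cost $f_t^i$ and unit cost $c_t^i$, while product $j$ has demand $d_t^j$ and unit holding cost $h_t^j$. All data are nonnegative rationals written in binary. We write $d_{tT}^j=\sum_{k\ge t}d_k^j$.

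The variables are the production amounts $x_t^i$, the setup indicators $y_t^i$ and the closing inventories $s_t^j$, with $s_0^j=0$.

$$\textbf{IP1:}\quad\text{Minimize}\quad \sum_{t\in T}\Big(\sum_{i\in I}\big(f_t^iy_t^i+c_t^ix_t^i\big)+\sum_{j\in J}h_t^js_t^j\Big)\tag{1}$$

$$\text{subject to}\quad s_{t-1}^j+\sum_{i\in I}\alpha_i^jx_t^i-s_t^j=d_t^j,\qquad \forall t\in T,\ j\in J;\tag{2}$$

$$x_t^i\le\max_{j\in J(i)}\Big\{\frac{d_{tT}^j}{\alpha_i^j}\Big\}\,y_t^i,\qquad\forall t\in T,\ i\in I;\tag{3}$$

$$x_t^i\ge0,\quad s_t^j\ge0,\quad y_t^i\in\{0,1\},\qquad\forall t\in T,\ i\in I,\ j\in J.\tag{4}$$

The objective (1) adds the setup, production and holding costs. Constraints (2), with $s\ge 0$, require demand to be met without backlogging. Constraints (3) allow a CU to run only when it is set up. We call a solution of (2)–(4) a *plan*. The decision problem is as follows.

**D-DCCP.** Given the data above and a positive integer $K$, is there a plan of cost at most $K$?

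A problem is *strongly NP-complete* if it belongs to NP and remains NP-hard when its numbers are written in unary.

**Proposition 1** (Pamuk et al., 2022). *D-DCCP is strongly NP-complete.*

*Proof.* Take a yes-instance and fix the binary vector $y$ of a plan of cost at most $K$. Constraints (2)–(4) and the cost bound become a solvable system of rational linear inequalities in $(x,s)$, of polynomial encoding length. Every solvable system of rational linear inequalities has a rational solution whose encoding length is polynomial in that of the system (Schrijver, 1986, Theorem 10.1). Such a solution, together with $y$, is a certificate that can be checked by substitution. Hence D-DCCP is in NP.

For hardness we use the following problem, which is NP-complete by Cook's theorem (Cook, 1971).

**SATISFIABILITY (SAT).** Given Boolean variables $v_1,\dots,v_n$, with $n\ge1$, and a collection of clauses, each a set of literals $v_k$ or $\bar v_k$, is there a truth assignment under which every clause contains a true literal?

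Given an instance of SAT, add the $n$ clauses $\{v_k,\bar v_k\}$, which every assignment satisfies. Let $I$ be the set of all $2n$ literals and $J$ the set of clauses. Put $\alpha_i^j=1$ if $i\in j$, and $\alpha_i^j=0$ otherwise. Use one period, whose index we drop, and set

$$f^i=d^j=1,\qquad c^i=h^j=0,\qquad K=n.$$

After eliminating $s$, a plan of cost at most $K$ is exactly a solution of

$$\sum_{i\in j}x^i\ge1\quad\forall j\in J,\qquad 0\le x\le y,\qquad y\in\{0,1\}^I,\qquad \sum_{i\in I}y^i\le n.\tag{5}$$

A satisfying assignment solves (5): put $x^i=y^i=1$ for its $n$ true literals, and $x^i=y^i=0$ for the others.

Conversely, in a solution of (5), every clause contains a literal with $x^i>0$, and hence with $y^i=1$. The set $\{i:y^i=1\}$ therefore meets every clause, including the $n$ disjoint pairs $\{v_k,\bar v_k\}$. It has at most $n$ elements, so it contains exactly one literal of each pair. Declaring these literals true gives a satisfying assignment.

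The construction uses only the numbers $0$, $1$ and $n$, so it takes polynomial time even when they are written in unary. □

**Remark.** One may prefer to define a plan with no upper bound on production, replacing (3) by the condition that $x_t^i=0$ whenever $y_t^i=0$. The proof covers this definition too. The condition is linear once $y$ is fixed, the plan built from an assignment satisfies it, and it is the only consequence of (3) used in the converse.

## 3 Comparison of Alternative Proofs

Both proofs rest ultimately on Cook's theorem. Table 1 lists the transformations that a reader must check from that starting point. The first row follows the reference cited by Pamuk et al. (2022), and the second substitutes Karp's (1972) route to minimum cover.

**Table 1** Transformations from SAT to D-DCCP.

| Proof | Intermediate problems | Transformations |
|---|---|---|
| Pamuk et al. with Garey and Johnson | 3-SAT, 3-dimensional matching, exact cover by 3-sets, minimum cover | 5 |
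| Pamuk et al. with Karp | clique, vertex cover, minimum cover | 4 |
| Section 2 | none | 1 |

Section 2 replaces these chains by $n$ added clauses and one counting step. Even with that step included, its hardness argument is shorter than the published argument that starts from minimum cover.

It also makes two points explicit. First, the earlier membership argument guesses production amounts without bounding their encoding length. It therefore needs a fact such as the one we quote from Schrijver (1986), and that citation is not an extra cost of our approach. Second, the earlier reduction does not specify holding costs. They cannot be arbitrary, since overlapping CUs may leave surplus stock, and we set them to zero.

The simplification has a limit. If the NP-completeness of minimum cover is counted as free, the earlier reduction is only a relabeling of the data, and we do not improve on it conceptually. Moreover, our instance is the one obtained by composing that relabeling with the folklore reduction from SAT to hitting set, read as a covering problem. The gain is a shorter complete argument with fewer prerequisites.

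## 4 Conclusion

We have shown that the strong NP-completeness of lot-sizing with deliberated and controlled co-production follows from Cook's theorem by a single reduction. Literals serve as CUs, clauses serve as products, and a budget of $n$ setups turns a production plan into a truth assignment. The numbers of products and of CUs both grow with the formula, so the argument does not address the complexity when either is fixed and the horizon is part of the input.
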